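# A Short Convergence Proof for Incremental-like Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emiel and Sagastizábal analyzed two proximal bundle methods for minimizing a finite convex function on $\mathbb R^N$ with an oracle of unknown, varying accuracy. The first method attenuates noise and accepts bounded errors. The second has no noise attenuation, but needs cuts that stay below the function and errors that vanish. We give one short, self-contained proof of the convergence results for both. Null steps are handled by an elementary lemma on convex functions, in which oracle subgradients do not appear. Boundedness of the serious iterates is deduced from the optimality certificate instead of from descent. For the second method this gives more than was originally proved: if the objective is coercive, the serious iterates are bounded and all their cluster points are optimal, with or without the original safeguard against unboundedness.

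**Keywords:** Non-smooth optimization, Bundle methods, Inexact oracles, Incremental methods

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^N} f(x),\qquad f=f^1+f^2, \tag{1}$$

where $f^1,f^2:\mathbb R^N\to\mathbb R$ are convex and $f^2$ is expensive to evaluate. An incremental bundle method saves time by replacing some evaluations of $f^2$ with estimates. It therefore works with an inexact oracle, whose error changes from one call to the next.

Two such methods are studied in [1]. The first follows Kiwiel's noise attenuation scheme [2]; for coercive $f$ and bounded errors, it solves (1) up to the asymptotic oracle error. The second uses cuts below $f$ and vanishing errors, and its function values need not decrease. When it makes infinitely many serious steps, [1] finds one optimal cluster point, provided the serious iterates are bounded. An extra algorithmic step enforces this boundedness for coercive $f$.

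The closest analyses are [2] and the general theory of de Oliveira, Sagastizábal and Lemaréchal [3]. From [1, 2] we keep the division into three cases, the optimality measure, and the short estimates for noise steps and monotone serious steps. Covering several methods through the choice of a reference value is an idea found in [3]. Describing the model by a few inequalities is standard, see [4]. So is the quadratic minorant (12) below, which also appears in the recent exact-oracle analyses [6, 7].

Our proof differs in two places.

- **Null steps.** The usual arguments, from [1, 2] to the complexity proofs [5, 6, 7], follow the newest cut from one candidate to the next and must control its slope. In [1] this takes the local boundedness of an approximate subdifferential, the convergence of the prox-parameters, and an expansion of the model error into several terms. Lemma 2 replaces all of this by one inequality, evaluated at two points, and convexity along a segment. The segment argument is the familiar reason why bounded convex functions are locally Lipschitz [8, §10].
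- **Boundedness.** For coercive $f$, a small optimality measure already confines the serious iterate to a bounded set (Lemma 1). Monotonicity is not needed for this, so the second method requires no separate boundedness analysis and no safeguard. We conclude with a level-crossing argument of the kind long used for subgradient methods, see for instance [9].

Section 2 describes the two methods and states the theorem, and Section 3 proves it. No result from the bundle literature is used in the proofs.

## 2 Bundle methods with inexact linearizations

The function $f$ is finite and convex, hence continuous. We write $f^{opt}=\inf f$, and call $f$ *coercive* if $f(x)\to+\infty$ as $|x|\to\infty$.

### 2.1 Oracle, model and optimality measure

Called at $y$, the oracle returns $f_y$ and $g_y$ such that

$$f_y\ge f(y)-E^f_y,\qquad f(\cdot)\ge f_y+\langle g_y,\cdot-y\rangle-E^g_y. \tag{2}$$

The errors $E^f_y\in[0,E^f_{max}]$ and $E^g_y\in[0,E^g_{max}]$ are unknown and may depend on the call. In the setting of [1], $f_y=f^1(y)+f^2_y$, where $f^2_y$ estimates $f^2(y)$.

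At iteration $\ell$ we have a center $\hat x_\ell$ (the current serious iterate), a prox-parameter $\mu_\ell\in(0,\mu_{max}]$, and a convex model $\Phi_\ell:\mathbb R^N\to\mathbb R$ satisfying

$$\Phi_\ell\le f+\eta_\ell,\qquad 0\le\eta_\ell\le E^g_{max}. \tag{3}$$

For a cutting-planes model, $\eta_\ell$ is the largest error $E^g$ in the bundle; an aggregate cut inherits the convex combination of the errors of its constituents. The candidate $y_\ell$ is the minimizer of

$$q_\ell:=\Phi_\ell+\tfrac{\mu_\ell}{2}|\cdot-\hat x_\ell|^2 .$$

The optimality condition says that $\hat g_\ell:=\mu_\ell(\hat x_\ell-y_\ell)$ is a subgradient of $\Phi_\ell$ at $y_\ell$. Hence the aggregate linearization

$$A_\ell:=\Phi_\ell(y_\ell)+\langle\hat g_\ell,\cdot-y_\ell\rangle$$

satisfies $A_\ell\le\Phi_\ell$.

Progress is measured from a *reference value* $r_\ell\ge f_{\hat x_\ell}$, specified below. It defines the predicted descent, the aggregate error and the optimality measure:

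$$\delta_\ell:=r_\ell-A_\ell(y_\ell),\qquad \hat\varepsilon_\ell:=r_\ell-A_\ell(\hat x_\ell),\qquad V_\ell:=\max\{|\hat g_\ell|,\hat\varepsilon_\ell\}.$$

Since $A_\ell$ is affine with slope $\hat g_\ell$,

$$\delta_\ell=\hat\varepsilon_\ell+|\hat g_\ell|^2/\mu_\ell . \tag{4}$$

Likewise $r_\ell=A_\ell(x)+\hat\varepsilon_\ell+\langle\hat g_\ell,\hat x_\ell-x\rangle$. With (2) and (3), this gives the certificate

$$f(\hat x_\ell)-E^f_{\hat x_\ell}\;\le\; r_\ell\;\le\; f(x)+\eta_\ell+V_\ell\,(1+|x-\hat x_\ell|)\qquad\text{for all }x. \tag{5}$$

In particular, $V_\ell=0$ implies $f(\hat x_\ell)\le f^{opt}+E^f_{\hat x_\ell}+\eta_\ell$.

**Lemma 1.** *Let $V_\ell\to0$ along an infinite set $\mathcal L$, and suppose that $f$ is coercive or that $\{\hat x_\ell\}_{\ell\in\mathcal L}$ is bounded. Then $\{\hat x_\ell\}_{\ell\in\mathcal L}$ is bounded, $\limsup_{\mathcal L}(r_\ell-\eta_\ell)\le f^{opt}$, and each cluster point $\bar x$ of $\{\hat x_\ell\}_{\ell\in\mathcal L}$ satisfies*

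$$f(\bar x)\le f^{opt}+\limsup_{\ell\in\mathcal L}\big(E^f_{\hat x_\ell}+\eta_\ell\big). \tag{6}$$

*Proof.* If $f$ is coercive, choose $R>0$ with $f\ge f(0)+1$ on the sphere $|x|=R$. By convexity, $f(x)\ge f(0)+|x|/R$ for $|x|\ge R$. So (5) with $x=0$ gives

$$(1/R-V_\ell)\,|\hat x_\ell|\le E^f_{max}+E^g_{max}+V_\ell\qquad\text{whenever }|\hat x_\ell|\ge R.$$

The centers are therefore bounded along $\mathcal L$ under either hypothesis. For each fixed $x$, the last term of (5) then tends to $0$ along $\mathcal L$. Passing to the limit and taking the infimum over $x$ proves the other two claims. □

### 2.2 The two algorithms

Both methods are instances of the following scheme.

1. **Initialization:** Choose $\hat x_1$, $m,\kappa\in(0,1)$ and $\mu_1\in(0,\mu_{max}]$. Call the oracle at $\hat x_1$, build $\Phi_1$, and set $\ell=1$.
2. **Candidate:** Compute $y_\ell$, $\delta_\ell$ and $V_\ell$. Stop if $V_\ell=0$.
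3. **Reduction step:** If the reduction test holds, keep the center and the model, set $\mu_{\ell+1}=\kappa\mu_\ell$, increase $\ell$, and return to 2.
4. **Serious or null step:** Call the oracle at $y_\ell$.
   - If $f_{y_\ell}\le r_\ell-m\delta_\ell$, the step is *serious*. Set $\hat x_{\ell+1}=y_\ell$, with its oracle value, and choose $\mu_{\ell+1}\in(0,\mu_{max}]$.
   - Otherwise the step is *null*. Keep the center and choose $\mu_{\ell+1}\in[\mu_\ell,\mu_{max}]$. If a reduction has occurred since the last serious step (or since the start, if there was none), take $\mu_{\ell+1}=\mu_\ell$.
5. **Model:** Choose $\Phi_{\ell+1}$ satisfying (3) and, after a null step,
$$\Phi_{\ell+1}\ge A_\ell,\qquad \Phi_{\ell+1}(y_\ell)\ge f_{y_\ell}. \tag{7}$$
Increase $\ell$ and return to 2.

The disaggregate models of [1] satisfy (7). Each component receives its new cut and retains its active cuts or their aggregate, and the component aggregates add up to $A_\ell$.

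**Algorithm 1** *(noise attenuation).* Take $r_\ell=f_{\hat x_\ell}$. The reduction test is $\delta_\ell\le|\hat g_\ell|^2/(2\mu_\ell)$.

**Algorithm 2** *(inexact classical method).* Here $E^g_{max}=0$, so $\Phi_\ell\le f$. The cut at the center stays in the bundle, so $\Phi_\ell(\hat x_\ell)\ge f_{\hat x_\ell}$. Take $r_\ell=\Phi_\ell(\hat x_\ell)$. The reduction test is $\Phi_\ell(y_\ell)>T$, for a fixed threshold $T\in(f(\hat x_1),+\infty]$.

With $T=+\infty$ there are no reductions, and we obtain Algorithm 2 of [1]. A finite $T$ covers the variant with unboundedness detection in [1, §6.2.3], whose threshold exceeds $f(\hat x_1)$. For this algorithm, our $\delta_\ell$ and $V_\ell$ are written $\hat\delta_{\ell+1}$ and $\hat V_\ell$ in [1]. We say that the errors *vanish* if $E^f_y\to0$ along the successive oracle calls.

At each serious or null step, $\delta_\ell\ge|\hat g_\ell|^2/(2\mu_\ell)$. In Algorithm 1 this holds because the reduction test failed. In Algorithm 2 it follows from (4), because $\hat\varepsilon_\ell=\Phi_\ell(\hat x_\ell)-A_\ell(\hat x_\ell)\ge0$. Since also $\hat\varepsilon_\ell\le\delta_\ell$, we have

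$$\delta_\ell\ge0\quad\text{and}\quad V_\ell\le\max\{\sqrt{2\mu_{max}\delta_\ell},\,\delta_\ell\}\qquad\text{at serious and null steps.} \tag{8}$$

Finite termination is covered by (5). The theorem describes all other runs.

**Theorem.** *Consider an infinite run of Algorithm 1, or of Algorithm 2 with vanishing errors. If there are infinitely many serious steps, suppose that $f$ is coercive or that the centers are bounded. Let $\mathcal L$ be the first infinite set in the list: serious steps, reduction steps, null steps. Then:*

*(a) The centers are bounded, and $V_\ell\to0$ along $\mathcal L$.*

*(b) Every cluster point $\bar x$ of the centers satisfies (6).*

*(c) For Algorithm 2, $f(\hat x_\ell)\to f^{opt}$, so every cluster point of the centers solves (1). If there is a last center $\hat x$, then reductions are finite in number and $y_\ell\to\hat x$.*

Parts (a) and (b) contain Propositions 1–3 of [1] and the error bounds deduced from them. Part (c) contains Propositions 4 and 5 of [1].

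## 3 Convergence analysis

Propositions 1–3 below treat the three possibilities for $\mathcal L$ and prove (a) and (c). Part (b) then follows from Lemma 1, because either the center is eventually constant or every center occurs at an index in $\mathcal L$.

### 3.1 Infinitely many reductions at the last center

**Proposition 1.** *Suppose that there are finitely many serious steps and infinitely many reduction steps. Then the method is Algorithm 1, and $V_\ell\to0$ along the reduction steps.*

*Proof.* After the first reduction at the last center $\hat x$, the prox-parameter never increases, so $\mu_\ell\to0$. In Algorithm 2 we would have, for large $\ell$,

$$\Phi_\ell(y_\ell)\le q_\ell(y_\ell)\le q_\ell(\hat x_1)\le f(\hat x_1)+\tfrac{\mu_\ell}2|\hat x_1-\hat x|^2<T,$$

which excludes further reductions. In Algorithm 1, by (4), the reduction test reads $|\hat g_\ell|^2\le-2\mu_\ell\hat\varepsilon_\ell$. Thus $\hat\varepsilon_\ell\le0$ at a reduction step, and

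$$V_\ell^2=|\hat g_\ell|^2\le2\mu_\ell\big(A_\ell(\hat x)-f_{\hat x}\big)\le2\mu_\ell\,(E^f_{max}+E^g_{max})\to0. \qquad\square$$

### 3.2 A tail of null steps

The next lemma involves neither an oracle nor an algorithm.

**Lemma 2.** *Let $q_1,q_2,\ldots:\mathbb R^N\to\mathbb R$ be convex functions, all bounded above by one continuous function $h$. Suppose that $q_\ell$ attains its minimum $v_\ell$ at $y_\ell$ and that, for some $c>0$,*

$$q_{\ell+1}\ge v_\ell+c\,|\cdot-y_\ell|^2\qquad\text{for all }\ell. \tag{9}$$

*Then $q_{\ell+1}(y_\ell)-v_\ell\to0$.*

*Proof.* Put $t_\ell=|y_{\ell+1}-y_\ell|$. Evaluating (9) at $y_{\ell+1}$ and at $0$ gives

$$v_\ell+c\,t_\ell^2\le v_{\ell+1},\qquad v_\ell+c\,|y_\ell|^2\le h(0).$$

Hence $v_\ell$ increases to a finite limit, $t_\ell\to0$, and $\{y_\ell\}$ is bounded. Let $B$ be the maximum of $h$ on the ball of radius $1+\sup_\ell|y_\ell|$ about $0$. Once $t_\ell\le1$, the point $y_\ell$ lies on a segment of length one starting at $y_{\ell+1}$. Convexity on that segment gives

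$$v_\ell\le q_{\ell+1}(y_\ell)\le(1-t_\ell)\,v_{\ell+1}+t_\ell B, \tag{10}$$

and the two outer terms have the same limit. □

**Proposition 2.** *Suppose that all steps from some iteration $L$ on are null, with center $\hat x$. Then $V_\ell\to0$. For Algorithm 2 with vanishing errors, moreover, $y_\ell\to\hat x$ and $\hat x$ solves (1).*

*Proof.* Let $\ell\ge L$ and $v_\ell=q_\ell(y_\ell)$. The prox-parameters are nondecreasing in this range, and

$$q_\ell\le h:=f+E^g_{max}+\tfrac{\mu_{max}}2|\cdot-\hat x|^2. \tag{11}$$

The first condition in (7) gives

$$q_{\ell+1}\ge A_\ell+\tfrac{\mu_\ell}2|\cdot-\hat x|^2=v_\ell+\tfrac{\mu_\ell}2|\cdot-y_\ell|^2, \tag{12}$$

where the two quadratics are equal because they have the same Hessian, and the same value and gradient at $y_\ell$. So Lemma 2 applies with $c=\mu_L/2$. The failed descent test and the second condition in (7) now yield

$$0\le(1-m)\,\delta_\ell<f_{y_\ell}-\Phi_\ell(y_\ell)\le q_{\ell+1}(y_\ell)-v_\ell\to0. \tag{13}$$

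Thus $\delta_\ell\to0$, and $V_\ell\to0$ by (8).

It follows that $|y_\ell-\hat x|\le V_\ell/\mu_L\to0$. Also $r_\ell-f_{y_\ell}=\delta_\ell+\Phi_\ell(y_\ell)-f_{y_\ell}\to0$ by (13). For Algorithm 2 with vanishing errors, (2) gives $f_{y_\ell}-f(y_\ell)\to0$, so $r_\ell\to f(\hat x)$. Lemma 1, with $\eta_\ell=0$, shows that $f(\hat x)\le f^{opt}$. □

### 3.3 Infinitely many serious steps

Let $\ell_1<\ell_2<\cdots$ be the serious steps. Write $z_k=\hat x_{\ell_k}$, so that $z_{k+1}=y_{\ell_k}$, and put $a_k=f(z_k)$.

**Proposition 3.** *Consider Algorithm 1, or Algorithm 2 with vanishing errors. Suppose that there are infinitely many serious steps, and that $f$ is coercive or $\{z_k\}$ is bounded. Then $V_{\ell_k}\to0$ and $\{z_k\}$ is bounded. For Algorithm 2, moreover, $a_k\to f^{opt}$.*

*Proof.* Under either hypothesis, $\{a_k\}$ is bounded below. Once we know that $\delta_{\ell_k}\to0$, (8) gives $V_{\ell_k}\to0$ and Lemma 1 gives boundedness.

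In Algorithm 1, $0\le m\delta_{\ell_k}\le f_{z_k}-f_{z_{k+1}}$ and $f_{z_k}\ge a_k-E^f_{max}$. So $\{f_{z_k}\}$ converges, and $\delta_{\ell_k}\to0$.

In Algorithm 2, $r_{\ell_k}\le a_k$, and the descent test gives

$$a_{k+1}\le a_k-m\delta_{\ell_k}+e_k,\qquad e_k:=E^f_{z_{k+1}}\to0. \tag{14}$$

Fix a real number $\lambda>f^{opt}$. No subsequence can have both $a_k>\lambda$ and $\delta_{\ell_k}\to0$: by (8) and Lemma 1, it would have a cluster point $\bar x$ with $\lambda\le f(\bar x)\le f^{opt}$. Hence, for each small enough $\gamma>0$ and all large $k$, we have $e_k\le\gamma$, and $a_k>\lambda$ implies $m\delta_{\ell_k}\ge2\gamma$. By (14),

$$a_{k+1}\le\max\{a_k-\gamma,\ \lambda+\gamma\}\qquad\text{for all large }k.$$

So $a_k\le\lambda+\gamma$ eventually. Letting $\gamma\downarrow0$ and $\lambda\downarrow f^{opt}$ gives $a_k\to f^{opt}$. This limit is finite, so (14) gives $\delta_{\ell_k}\to0$. □

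The Theorem is proved.

### 3.4 What unboundedness detection adds

The Theorem allows $T=+\infty$, so it does not rely on the safeguard. A finite threshold has one further effect: for coercive $f$, it keeps the centers bounded even if the errors do not vanish. This is what the proof of [1, Lemma 2] establishes, and we include it for completeness.

**Proposition 4.** *In Algorithm 2 with $T<+\infty$, every center satisfies $f(\hat x_\ell)\le T+E^f_{max}/m$. In particular, the centers are bounded if $f$ is coercive.*

*Proof.* At a serious step, $f_{y_\ell}\le(1-m)r_\ell+m\Phi_\ell(y_\ell)$ and $\Phi_\ell(y_\ell)\le T$. Therefore

$$f(\hat x_{\ell+1})\le(1-m)f(\hat x_\ell)+m\,(T+E^f_{max}/m).$$

Since $f(\hat x_1)<T$, the bound follows by induction. □

## Concluding Remarks

The convergence theory of both methods in [1] rests on the certificate (5) and on Lemma 2. The proof uses only the values of the model and of the oracle, together with the aggregate linearization. Individual linearization errors and oracle subgradients play no part, and neither does the disaggregate structure.

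For Algorithm 1 the conclusions are those of [1], and the simplification lies in the null steps. For Algorithm 2 with vanishing errors, one optimal cluster point is replaced by convergence of the whole sequence $f(\hat x_\ell)$ to $f^{opt}$, and coercivity suffices without any safeguard. When there are infinitely many serious steps, we assume coercivity or bounded centers, as [1] does; the noncoercive case of noise attenuation is treated in [2]. Whether the incremental oracle itself drives its errors to zero, a question raised at the end of [1], is not addressed here.
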